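# Generalized Nyström Approximation with Uniform Sampling: Sharp Forward and Backward Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized Nyström method estimates the k leading left singular vectors of a matrix from c sampled columns and r sampled rows. Yun, Kim and Choi applied it to hashing and bounded its projection error under uniform sampling. Their bound decays as (k/c)^{1/4}, and its row term typically exceeds the norm of the matrix. We show that projecting onto the computed subspace has excess Frobenius error of order √k(α+β+ξ), where α, β and ξ are the rescaled largest column norm, row norm and entry. The bound holds for every matrix and has no logarithmic factor, and each of its three terms is necessary. We also prove that the computed subspace is an exact leading singular subspace of a small rank-k perturbation of the input. This gives gap-free error bounds for all ranks and all unitarily invariant norms at once. Without orthonormalization, the truncated estimator attains the same Frobenius rate up to logarithmic factors.**

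***Keywords*—backward error; generalized Nyström approximation; hashing; uniform sampling; unitarily invariant norms**

## I. Introduction

Hashing methods such as PCA+ITQ [2] project the data onto a principal subspace before quantizing. For a large data matrix, finding that subspace is the expensive step. Yun, Kim and Choi [1] proposed to compute it by the generalized Nyström method, which takes the SVD of a uniformly sampled submatrix and extends the singular vectors through the sampled columns.

The method performed well in their experiments, but their main theorem does not show that its error approaches the optimum as the samples grow. Later analyses, reviewed in Section II-C, use non-uniform sampling, assume incoherence, or treat symmetric matrices with bounded entries.

This paper makes three contributions: (1) a Frobenius error bound for arbitrary matrices, with small explicit constants, and high-probability bounds that also cover the truncated estimator of [1]; (2) a backward error bound, which controls every unitarily invariant norm; (3) lower bounds showing that the rates are the right ones for this method.

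## II. Generalized Nyström Approximation

### A. Notation

Let $X\in\mathbb R^{m\times n}$ be nonzero, with columns $x_j$ and rows $x^i$. For a matrix $Y$, let $Y_k$ be a rank-$k$ truncated SVD and let $T_Y=\|Y-Y_k\|_F$. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$. The letter $K$ denotes an absolute constant that may change from line to line.

An orthogonal projector $P$ of rank $j$ is *leading* for $Y$ if its range is spanned by eigenvectors of $YY^\top$ for the $j$ largest eigenvalues, with ties broken arbitrarily. By Mirsky's theorem, $PY$ is then a best rank-$j$ approximation of $Y$ in every unitarily invariant norm.

For $1\le k\le\min\{c,r\}$, our bounds are expressed through

$$\alpha=\sqrt{\frac nc}\max_j\|x_j\|,\qquad \beta=\sqrt{\frac mr}\max_i\|x^i\|,\qquad \xi=\sqrt{\frac{mn}{rc}}\max_{i,j}|X_{ij}|.$$

### B. Generalized Nyström Method

Choose a set $J$ of $c$ columns of $X$ uniformly without replacement, and scale them by $\sqrt{n/c}$ to form $C$. Independently choose $r$ rows of $C$ in the same way, and scale them by $\sqrt{m/r}$ to form $W$. Put $k'=\min\{k,\operatorname{rank}W\}$. Let $\Sigma$ and $V$ hold the $k'$ leading singular values and right singular vectors of $W$. The method returns

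$$\widetilde U=CV\Sigma^{-1}.$$

This matrix has rank $k'$, because $WV$ does. For $\theta>0$, the truncated estimator $\widetilde U_\theta$ keeps only the columns with $\sigma_i(W)\ge\theta$.

### C. Previous Error Bound Analysis

Theorem 2 of [1] uses $\theta^2=\gamma\|C\|_1\|C\|_\infty$. It bounds $\|X-\widetilde U_\theta\widetilde U_\theta^\top X\|_F-T_X$ by a quantity that is at least

$$\sqrt2\,(kc)^{1/4}\alpha+\frac{m}{\gamma\sqrt r}\|X\|_2. \tag{1}$$

For $\gamma\le1$, the second term is at least $\sqrt m\|X\|_2\ge\|X\|_F$. For $\gamma>1$, the threshold exceeds $\|C\|_2$.

Under length-squared sampling, the analyses in [3], [4] need at least order $k^2/\epsilon^4$ rows and columns for additive error $\epsilon\|X\|_F^2$ in the squared norm. Projection-cost preserving sketches [5]–[7] bring sketch sizes down to order $k/\epsilon^2$ up to logarithmic factors, again with non-uniform sampling. Under uniform sampling, [8], [9] bound the reconstruction error in terms of the coherence of singular subspaces. Those bounds and ours do not imply each other. Gap-free Schatten norm bounds in terms of $XX^\top-CC^\top$ appear in [10].

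The closest recent work concerns symmetric matrices with entries in $[-1,1]$. Swartworth and Woodruff [11] approximate the eigenvalues to within $\epsilon n$ from a principal submatrix of order $\widetilde O(\epsilon^{-2})$. Bhattacharjee, Musco and Rutkowski [12] extend the eigenvectors of such a submatrix through the sampled columns. They obtain residual $\epsilon n$ from $\widetilde O(\epsilon^{-4}\log n)$ columns for all outlying eigenvectors, and from $\widetilde O(\epsilon^{-2}\log n)$ columns for the top one; see also [13]. They also reach the smaller size for all outlying eigenvectors with a different estimator, which diagonalizes a truncated Nyström approximation.

Our backward bound concerns the span of the extended vectors themselves. It applies to every rectangular matrix and has no $\log n$ factor.

## III. Hashing with Generalized Nyström

In [1], the matrix $\widetilde U^\top X$ is passed to iterative quantization. We suggest first replacing $\widetilde U$ by an orthonormal basis of its range, a step that also appears in [7]. It costs $O(mk^2)$ operations, within the $O(mck)$ already spent on $\widetilde U$, and it needs no threshold. The associated projector is

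$$\widetilde P=\widetilde U\widetilde U^+ .$$

Theorem 2(c) shows that the quantizer then works in an exact leading singular subspace of a nearby data matrix. One successful sample gives this guarantee for every code length $k$.

## IV. Approximation Error Bounds for Generalized Nyström with Uniform Sampling

### A. Concentration Bounds

We use three known results.

**Theorem 1.**

1. *([14, Theorem 4]; see [15] for the vector form.) Consider a convex function of the sum of $s$ vectors drawn uniformly from a finite list. Its expectation without replacement is at most its expectation with replacement.*
2. *(Talagrand's inequality in moment form [16].) Let $y_1,\dots,y_s$ be i.i.d., and let $S=\sup_g|\sum_t(g(y_t)-\mathbb Eg(y_t))|$. Suppose every $g$ in the class satisfies $|g|\le M$ and $s\,\mathbb Eg(y_1)^2\le v$. Then, for $p\ge1$,*
$$\|S\|_{L_p}\le K(\mathbb ES+\sqrt{vp}+Mp).$$
3. *(Rudelson's inequality [17].) Let $z_1,\dots,z_s$ be i.i.d. vectors with $\|z_t\|\le M$ and $\|\sum_t\mathbb Ez_tz_t^\top\|_2\le1$. Let $S=\|\sum_t(z_tz_t^\top-\mathbb Ez_tz_t^\top)\|_2$. If $\log(es)\le p\le M^{-2}$, then $\|S\|_{L_p}\le KM\sqrt p$.*

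The third statement follows by solving $\|S\|_{L_p}\le KM\sqrt p\,(1+\|S\|_{L_p})^{1/2}$, which is a consequence of inequality (3.3) of [17]. Our random vectors take finitely many values, so no measurability question arises.

### B. Main Theorem

For $\delta\in(0,1)$, put

$$\ell=\log\frac{4(c+r)}{\delta},\qquad \tau=\alpha+\beta+\xi\sqrt\ell .$$

Let $I_k$ denote an $m\times n$ matrix with $k$ singular values equal to one and the rest zero.

**Theorem 2.** *For every $X$, the generalized Nyström method with uniform sampling without replacement satisfies the following.*

*(a) In root mean square,*

$$\big(\mathbb E\|X-\widetilde PX\|_F^2\big)^{1/2}\le\|X-X_k\|_F+\sqrt{3k}\,\alpha+2\sqrt{k(\beta^2+\xi^2)} .$$

*(b) With probability at least $1-\delta$,*

$$\|X-\widetilde PX\|_F\le\|X-X_k\|_F+K\tau\sqrt{k+\log(1/\delta)} .$$

*(c) With probability at least $1-\delta$, the following holds for all $k$ simultaneously. There is a matrix $F$ with $\operatorname{rank}F\le k$ and $\|F\|_2\le K\tau\sqrt\ell$ such that $\widetilde P$ is leading for $X+F$. Moreover, every unitarily invariant norm $\|\cdot\|_{\rm u}$ satisfies*

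$$\|X-\widetilde PX\|_{\rm u}\le\|X-X_k\|_{\rm u}+K\tau\sqrt\ell\,\|I_k\|_{\rm u} .$$

*(d) Fix $\eta\ge K\tau\sqrt\ell$ and set $\theta^2=\eta^2+\eta\|W-W_k\|_F/\sqrt k$. With probability at least $1-\delta$,*

$$\|X-\widetilde U_\theta\widetilde U_\theta^\top X\|_F\le\|X-X_k\|_F+10\sqrt k\,\eta .$$

Compared with (1), part (a) replaces $(kc)^{1/4}\alpha$ by a multiple of $\sqrt k\,\alpha$ and eliminates the term in $m\|X\|_2$.

For example, suppose $|X_{ij}|\le1$, $c=r$ and $0<\epsilon<1$. The excess in (a) is then at most $5\sqrt{kmn/c}$. Part (b) gives excess $\epsilon\sqrt{mn}$ with $c=O((k+\log(1/\delta))/\epsilon^2)$. Part (c) gives $\|F\|_2\le\epsilon\sqrt{mn}$ with $c=O(\epsilon^{-2}\log(2/(\epsilon\delta)))$.

The proof compares $X$ with $C$, and then $C^\top$ with $W^\top$. Two difficulties arise. The rows of $C$ can be much longer than those of $X$, which is handled in Lemmas 3 and 5. Sampling also fails to preserve general unitarily invariant norms, which is handled in Lemma 6.

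#### 1) Second-Moment Bounds

Call $\widehat Y=[\hat y_1\cdots\hat y_s]$ an *$s$-sample of $Y$ at level $a$* if:

- $\mathbb E\widehat Y\widehat Y^\top=YY^\top$;
- $\|\hat y_t\|\le a$ always;
- its columns are i.i.d., or are equally rescaled columns of $Y$ drawn uniformly without replacement.

Thus $C$ is a $c$-sample of $X$ at level $\alpha$. Write $G=YY^\top$ and $\Delta=\widehat Y\widehat Y^\top-G$. For $\mu>0$ define

$$Z_\mu(Y,\widehat Y)=\|(G+\mu I)^{-1/2}\Delta\|_F,\qquad d_\mu(Y)=\operatorname{tr}G(G+\mu I)^{-1}\le k+T_Y^2/\mu .$$

Weighted deviations of this kind are standard in kernel regression [18]. The choice $\mu=T_Y^2/k$, which gives $d_\mu\le2k$, is taken from [5].

Let $\mathcal B$ be the set of symmetric matrices $B$ with $0\preceq B\preceq I$ and rank at most $k$. Put $\phi_Y(B)=\|(I-B)^{1/2}Y\|_F$. Then $\min_{\mathcal B}\phi_Y=T_Y$.

**Lemma 1.** *An $s$-sample at level $a$ satisfies*

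$$\mathbb EZ_\mu^2\le\sum_t\mathbb E\big[\|\hat y_t\|^2\,\hat y_t^\top(G+\mu I)^{-1}\hat y_t\big]\le a^2d_\mu(Y).$$

*Proof:* By Theorem 1(1) we may assume that the columns are independent. The variances of the matrices $(G+\mu I)^{-1/2}\hat y_t\hat y_t^\top$ then add, and each is at most the corresponding second moment. ■

**Lemma 2.** *For $B,B'\in\mathcal B$,*

$$|\langle\Delta,B-B'\rangle|\le Z_\mu\sqrt{(\phi_Y(B)+\phi_Y(B'))^2+2k\mu}.$$

*Proof:* By Cauchy–Schwarz, the left side is at most

$$Z_\mu\big(\|(B-B')Y\|_F^2+\mu\|B-B'\|_F^2\big)^{1/2}.$$

Now use $\|(I-B)Y\|_F\le\phi_Y(B)$, the same bound for $B'$, and $\|B-B'\|_F^2\le\operatorname{tr}B^2+\operatorname{tr}B'^2\le2k$. ■

The next lemma avoids taking a maximum over the rows of $C$, which would cost a logarithm.

**Lemma 3.** *For every fixed $\mu>0$, $\ \mathbb EZ_\mu(C^\top,W^\top)^2\le(\beta^2+\xi^2)\,d_\mu(X)$.*

*Proof:* For $S\subseteq\{1,\dots,n\}$, let

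$$G_S=\frac nc\sum_{j\in S}x_jx_j^\top,\qquad\lambda_i(S)=1-\mu\big[(G_S+\mu I)^{-1}\big]_{ii}.$$

Each $\lambda_i$ is nonnegative and increasing in $S$. Also $\lambda_i(J)=[C(C^\top C+\mu I)^{-1}C^\top]_{ii}$ and $\sum_i\lambda_i(J)=d_\mu(C)$.

Put $w_{ij}=\frac{mn}{rc}X_{ij}^2$, so that $w_{ij}\le\xi^2$ and $\frac cn\sum_jw_{ij}\le\beta^2$. Lemma 1, applied conditionally on $J$, bounds the expectation in question by $\mathbb E\sum_i\sum_{j\in J}w_{ij}\lambda_i(J)$. This is at most

$$\mathbb E\sum_i\sum_{j\in J}w_{ij}\lambda_i(J\setminus j)+\xi^2\,\mathbb E\sum_{j\in J}\sum_i\big[\lambda_i(J)-\lambda_i(J\setminus j)\big]. \tag{2}$$

Given $j\in J$, the set $J\setminus j$ is a uniform $(c-1)$-subset of the other indices. We can generate such a subset inside an unconditioned uniform $c$-subset: delete $j$ if it is present, and otherwise delete a random element. Monotonicity therefore gives

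$$\mathbb E[\lambda_i(J\setminus j)\mid j\in J]\le\mathbb E\lambda_i(J).$$

Since $\Pr(j\in J)=c/n$, the first term of (2) is at most $\beta^2\,\mathbb Ed_\mu(C)$.

For the second term, put $A=G_{J\setminus j}+\mu I$ and $y=\sqrt{n/c}\,x_j$. The Sherman–Morrison formula gives

$$\sum_i\big[\lambda_i(J)-\lambda_i(J\setminus j)\big]=\frac{\mu\,y^\top A^{-2}y}{1+y^\top A^{-1}y}\le\frac{y^\top A^{-1}y}{1+y^\top A^{-1}y}=y^\top(G_J+\mu I)^{-1}y .$$

The right side sums over $j\in J$ to $d_\mu(C)$. Finally, $\mathbb Ed_\mu(C)\le d_\mu(X)$, because $G\mapsto\operatorname{tr}G(G+\mu I)^{-1}$ is concave. ■

*Proof of Theorem 2(a):* Write $T=T_X$, and let $P$ be a rank-$k$ leading projector for $X$. Fix $\mu>T^2/k$. Lemmas 1 and 3 bound the second moments of $Z_\mu(X,C)$ and $Z_\mu(C^\top,W^\top)$ by

$$z_1^2=2k\alpha^2\qquad\text{and}\qquad z_2^2=2k(\beta^2+\xi^2).$$

Let $f=\|C-CVV^\top\|_F$ and $x=f^2-T_C^2\ge0$. Let $B'$ be a rank-$k$ leading projector for $C^\top$. Since $VV^\top$ maximizes $\langle W^\top W,\cdot\rangle$ over $\mathcal B$, Lemma 2 gives

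$$x\le\langle W^\top W-C^\top C,\ VV^\top-B'\rangle\le Z_\mu(C^\top,W^\top)\sqrt{2x+4T_C^2+2k\mu}.$$

We have $\mathbb ET_C^2\le\mathbb E\|(I-P)C\|_F^2=T^2$. Take expectations, apply Cauchy–Schwarz, and let $\mu\downarrow T^2/k$. This yields $\mathbb Ex\le z_2\sqrt{2\mathbb Ex+6T^2}$, and hence

$$\mathbb Ex\le2z_2^2+\sqrt6\,z_2T\le u(u+2T),\qquad u=\sqrt2\,z_2. \tag{3}$$

The columns of $CVV^\top$ lie in the range of $\widetilde P$. Thus $\phi_C(\widetilde P)\le f$, while $\phi_C(P)\ge T_C$. It follows that

$$\phi_X(\widetilde P)^2-T^2\le x+\langle CC^\top-XX^\top,\ \widetilde P-P\rangle .$$

Put $R=(\mathbb E\phi_X(\widetilde P)^2)^{1/2}\ge T$. Lemma 2, Cauchy–Schwarz and the same limit in $\mu$ give

$$R^2-T^2\le\mathbb Ex+z_1\sqrt{(R+T)^2+2T^2}\le\mathbb Ex+\sqrt{3k}\,\alpha\,(R+T).$$

By (3), $(R-T-\sqrt{3k}\,\alpha)(R+T)\le u(u+2T)$. This forces $R\le T+\sqrt{3k}\,\alpha+u$. ■

#### 2) High-Probability Bounds

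For matrices with the same number of rows, define

$$D(Y,Y')=\sup_{B\in\mathcal B}|\phi_Y(B)-\phi_{Y'}(B)|,\qquad h(Y,Y')=\sup_{\|u\|=1}\big|\|Y^\top u\|-\|Y'^\top u\|\big|.$$

Both satisfy the triangle inequality. We have $|T_Y-T_{Y'}|\le D(Y,Y')$. By the Courant–Fischer theorem, $|\sigma_i(Y)-\sigma_i(Y')|\le h(Y,Y')$ for all $i$.

Part (ii) of the next lemma adapts an idea of [11]: directions with larger singular values are preserved with proportionally smaller distortion.

**Lemma 4.** *Let $\widehat Y$ be an $s$-sample of $Y$ at level $a>0$. Each of the following holds with probability at least $1-\delta$:*

*(i) $D(Y,\widehat Y)\le Ka\sqrt{k+\log(1/\delta)}$;*

*(ii) $h(Y,\widehat Y)\le Ka\sqrt{\log(es/\delta)}$;*

*(iii) $Z_\mu(Y,\widehat Y)\le Ka\sqrt{d_\mu(Y)+\log(e/\delta)}$, for a fixed $\mu\ge a^2\log(e/\delta)$.*

*Proof:* We bound $L_p$ norms of nonnegative convex functions of $\Delta$. By Theorem 1(1), we may compute these bounds with i.i.d. columns. Markov's inequality in the form $\Pr(S>e\|S\|_{L_p})\le e^{-p}$ then gives the tails.

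For $x,y,z\ge0$ and $\rho>0$ we also use

$$|x^2-y^2|\le z\max\{x,\rho\}\ \Longrightarrow\ |x-y|\le\max\{z,\rho\}. \tag{4}$$

This holds because $|x-y|>\rho$ implies $x+y\ge\max\{x,\rho\}$.

(i) Let $p=\log(e/\delta)$, $\rho=a\sqrt{k+p}$ and

$$S=\sup_{B\in\mathcal B}\frac{|\langle\Delta,I-B\rangle|}{\max\{\phi_Y(B),\rho\}}.$$

Let $P$ be a projector minimizing $\phi_Y$, and split $I-B=(I-P)+(P-B)$. The variable $\langle\Delta,I-P\rangle$ is centered and has variance at most $a^2T_Y^2$. For the other part, take $\mu=\max\{T_Y,\rho\}^2/k$. Lemma 2 gives

$$|\langle\Delta,P-B\rangle|\le\sqrt6\,Z_\mu\max\{\phi_Y(B),\rho\}.$$

By Lemma 1, $\mathbb ES\le a+a\sqrt{12k}$.

The functions $y\mapsto y^\top(I-B)y/\max\{\phi_Y(B),\rho\}$ satisfy the hypotheses of Theorem 1(2) with $M=a^2/\rho$ and $v=a^2$. Hence $\|S\|_{L_p}\le K\rho$. Since $\langle\Delta,I-B\rangle=\phi_{\widehat Y}(B)^2-\phi_Y(B)^2$, (4) proves the claim.

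(ii) Let $p=\log(es/\delta)$ and $\rho=a\sqrt p$. For each $\mu\in\{4^j\rho^2:0\le j\le s\}$, apply Theorem 1(3) to $z_t=(G+\mu I)^{-1/2}\hat y_t$, with $M=a/\sqrt\mu$. Except with probability $(s+1)e^{-p}\le\delta$, all these $\mu$ and all unit vectors $u$ satisfy

$$|u^\top\Delta u|\le K\frac{\rho}{\sqrt\mu}\big(\|Y^\top u\|^2+\mu\big).$$

Let $x=\|Y^\top u\|\le\|Y\|_F\le a\sqrt s$, and choose the smallest grid value $\mu\ge x^2$. Then $\sqrt\mu\le2\max\{x,\rho\}$, so $|u^\top\Delta u|\le K\rho\max\{x,\rho\}$. Now apply (4).

(iii) Let $p=\log(e/\delta)$. The variable $Z_\mu$ is the supremum in Theorem 1(2) for the functions

$$g(y)=y^\top(G+\mu I)^{-1/2}Ay,\qquad\|A\|_F\le1 .$$

They satisfy $|g|\le a^2/\sqrt\mu\le a/\sqrt p$ and $s\,\mathbb Eg^2\le a^2\operatorname{tr}[A^\top G(G+\mu I)^{-1}A]\le a^2$. Lemma 1 bounds $\mathbb EZ_\mu$, and the claim follows. ■

From now on, let $D_1=D(X,C)$ and $D_2=D(C^\top,W^\top)$. Define $h_1$ and $h_2$ in the same way.

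**Lemma 5.** *Let $\mu\ge4\tau^2\ell$ depend only on $C$. With probability at least $1-\delta$, all of the following hold:*

$$D_1+D_2\le K\tau\sqrt{k+\log(1/\delta)},\qquad h_1+h_2\le K\tau\sqrt\ell,$$

$$Z_\mu(C^\top,W^\top)\le K\tau\sqrt{d_\mu(C)+\ell}.$$

*Proof:* With $w_{ij}$ as in Lemma 3, let $\omega_i=\sum_{j\in J}w_{ij}$. This is $m/r$ times the squared norm of row $i$ of $C$. Theorem 1(1) and the inequality $e^t\le1+2t$ on $[0,1]$ give

$$\mathbb Ee^{\omega_i/\xi^2}\le e^{2\beta^2/\xi^2}.$$

Put $b^2=2\beta^2+\ell\xi^2\le2\tau^2$, and call row $i$ *heavy* if $\omega_i>b^2$. The function $te^{-t/\xi^2}$ decreases for $t\ge\xi^2$. Therefore

$$\Pr(\omega_i>b^2)\le e^{-\ell},\qquad\mathbb E\big[\omega_i\mathbf 1\{\omega_i>b^2\}\big]\le b^2e^{-\ell}.$$

Write $C=C_0+C_1$, where $C_1$ contains the heavy rows and is zero elsewhere. Then $\mathbb E\|C_1\|_F^2\le rb^2e^{-\ell}$, and the expected number of sampled heavy rows is at most $re^{-\ell}$. So, except with probability $2re^{-\ell}\le\delta/2$, we have $\|C_1\|_F\le b$ and $W=W_0$. Here $W_0$ is the corresponding row sample of $C_0$.

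Given $J$, the matrix $W_0^\top$ is an $r$-sample of $C_0^\top$ at level $b$. Apply Lemma 4(i)–(iii) to this pair, and Lemma 4(i)–(ii) to $(X,C)$, each with failure probability $\delta/10$. Part (iii) applies because $b^2\log(10e/\delta)\le4\tau^2\ell$.

It remains to replace $C_0$ by $C$. This changes $D$ and $h$ by at most $\|C_1\|_F\le b$. Moreover, $C^\top C=C_0^\top C_0+C_1^\top C_1$. Hence $d_\mu(C_0)\le d_\mu(C)$, and

$$Z_\mu(C^\top,W^\top)\le Z_\mu(C_0^\top,W_0^\top)+\|(C^\top C+\mu I)^{-1/2}C_1^\top\|_2\|C_1\|_F\le Z_\mu(C_0^\top,W_0^\top)+b .$$

■

*Proof of Theorem 2(b):* We have

$$\phi_X(\widetilde P)\le\phi_C(\widetilde P)+D_1\le\phi_{C^\top}(VV^\top)+D_1\le T_W+D_1+D_2\le T_X+2(D_1+D_2).$$

Lemma 5 completes the proof. ■

#### 3) Backward Error Bound

Deleting a coupling block is the classical way to make a subspace invariant [19]. The next lemma shows that $h$ alone controls this block, with no dependence on gaps or on the largest singular value.

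**Lemma 6.** *Let $P$ be a leading projector of rank $j$ for $Y'$, and let $h=h(Y,Y')$. Let $\Pi$ be any orthogonal projector of rank $j$ with $PY\Pi=PY$. There is a matrix $F$ with $\operatorname{rank}F\le j$ and $\|F\|_2\le5h$ such that $P$ is leading for $Y+F$ and $\Pi$ is leading for $(Y+F)^\top$.*

*Proof:* The case $j=0$ is trivial. Put $Q=I-P$ and $\sigma=\|QY'\|_2$. Then

$$\|QY\|_2\le\sigma+h,\qquad\|Y^\top u\|\ge(\sigma-h)\|u\|\quad\text{for }u\in\operatorname{range}P. \tag{5}$$

We claim that $\|QY\Pi\|_2\le4h$. For $\sigma\le2h$ this follows from (5).

Suppose $\sigma>2h$. Then $Y^\top$ maps the range of $P$ bijectively onto the range of $\Pi$, and $(\sigma+h)/(\sigma-h)\le3$. Take a unit vector $w\in\operatorname{range}Q$ and any $u\in\operatorname{range}P$ with $\|Y^\top u\|^2=\sigma^2-h^2$. By (5),

$$\|u\|^2\le3,\qquad\|Y^\top w\|^2\le3\|Y^\top u\|^2 .$$

Put $\nu_\pm=\|Y^\top(u\pm w)\|$. Since $P$ is leading for $Y'$, the vectors $Y'^\top u$ and $Y'^\top w$ are orthogonal. Hence $\|Y'^\top(u+w)\|=\|Y'^\top(u-w)\|$. As $\|u\pm w\|\le2$, the definition of $h$ gives $|\nu_+-\nu_-|\le4h$. The parallelogram law gives $\nu_++\nu_-\le4\|Y^\top u\|$. Therefore

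$$|\langle Y^\top u,Y^\top w\rangle|=\tfrac14|\nu_+^2-\nu_-^2|\le4h\|Y^\top u\| .$$

The vector $Y^\top u$ can point in any direction of the range of $\Pi$, so the claim follows.

Take an SVD $PY=U_0\Sigma_0V_0^\top$ with $U_0U_0^\top=P$ and $V_0V_0^\top=\Pi$. Set

$$F=2h\,U_0V_0^\top-QY\Pi .$$

Since $F=F\Pi$, its rank is at most $j$. Its two terms have orthogonal ranges, so $\|F\|_2\le\sqrt{20}\,h\le5h$. Finally,

$$Y+F=U_0(\Sigma_0+2hI)V_0^\top+QY(I-\Pi).$$

These two terms have orthogonal column spaces and orthogonal row spaces. By (5), the $j$ singular values of the first are at least $\sigma+h$, and those of the second are at most $\sigma+h$. ■

*Proof of Theorem 2(c):* Apply Lemma 6 with $Y=C^\top$, $Y'=W^\top$, $P=VV^\top$ and $\Pi=\widetilde P$. It shows that $\widetilde P$ is leading for a matrix $C'$ with $\|C'-C\|_2\le5h_2$. In particular, $h(X,C')\le h_1+5h_2$.

Apply the lemma again with $Y=X$, $Y'=C'$, $P=\widetilde P$ and any admissible $\Pi$. Then $\widetilde P$ is leading for $X+F$, where

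$$\operatorname{rank}F\le k',\qquad\|F\|_2\le5h_1+25h_2 .$$

By Mirsky's theorem,

$$\|X-\widetilde PX\|_{\rm u}\le\|(I-\widetilde P)(X+F)\|_{\rm u}+\|F\|_{\rm u}\le\|X-X_{k'}\|_{\rm u}+2\|F\|_2\|I_k\|_{\rm u}.$$

If $k'<k$, then $\sigma_{k'+1}(W)=0$. In that case $\sigma_{k'+1}(X)\le h_1+h_2$, so $\|X_k-X_{k'}\|_{\rm u}\le(h_1+h_2)\|I_k\|_{\rm u}$.

Lemma 5 bounds $h_1+h_2$, which depends on neither $k$ nor the norm. ■

#### 4) Upper Bound for $\|X-\widetilde U_\theta\widetilde U_\theta^\top X\|_F$

*Proof of Theorem 2(d):* Use Lemma 5 with $\mu=\eta^2+\eta T_C/\sqrt k$, for which $d_\mu(C)\le k+\sqrt k\,T_C/\eta$. If the constant in the condition on $\eta$ is large enough, the lemma gives

$$D_1+D_2\le\tfrac12\sqrt k\,\eta,\qquad h_2\le\tfrac14\eta,\qquad Z_\mu(C^\top,W^\top)^2\le k\eta^2+\sqrt k\,\eta T_C=k\mu .$$

Since $T_C\le T_W+D_2$, we also have $\mu\le2\theta^2$.

In this proof, $V$ and $\Sigma$ contain only the retained singular vectors and values. Write $U=\widetilde U_\theta=CV\Sigma^{-1}$ and $A=UU^\top$, with $A=0$ if nothing is retained. For every $z$,

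$$\|Uz\|\le\|WV\Sigma^{-1}z\|+h_2\|\Sigma^{-1}z\|\le\tfrac54\|z\|.$$

Hence $0\preceq A\preceq2I$. The matrix $L=\Sigma^{-1}V^\top(W^\top W-C^\top C)$ satisfies

$$\|L\|_F^2\le\|U^\top U+\mu\Sigma^{-2}\|_2\,Z_\mu(C^\top,W^\top)^2\le4k\mu\le8k\theta^2 .$$

From $U^\top C=\Sigma V^\top-L$ we get

$$(I-A)C=C(I-VV^\top)+UL .$$

The inner product of the two terms on the right equals $-\|L(I-VV^\top)\|_F^2$, which is nonpositive. Also $\|UL\|_F^2\le16k\theta^2$ and $\|C(I-VV^\top)\|_F\le(T_W^2+k\theta^2)^{1/2}+D_2$. Therefore

$$\|(I-A)C\|_F\le(T_W^2+17k\theta^2)^{1/2}+D_2\le T_W+9\sqrt k\,\eta+D_2 .$$

The matrix $B=2A-A^2$ lies in $\mathcal B$, and $\phi_Y(B)=\|(I-A)Y\|_F$ for every $Y$. Consequently,

$$\|(I-A)X\|_F\le T_W+9\sqrt k\,\eta+D_1+D_2\le T_X+10\sqrt k\,\eta .$$

This completes the proof of Theorem 2. ■

### C. Non-Uniform Sampling

**Corollary 1.** *Suppose the columns of $C$, and then the rows of $W$, are drawn by i.i.d. length-squared sampling with the usual rescaling [3], [4]. Then Theorem 2 holds with $\alpha=\|X\|_F/\sqrt c$, $\beta=\|X\|_F/\sqrt r$ and $\xi=0$. In particular, $c,r\ge14k/\epsilon^2$ gives root mean square error at most $\|X-X_k\|_F+\epsilon\|X\|_F$.*

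*Proof:* Here $\|C\|_F=\|X\|_F$, so the two stages are samples at levels $\alpha$ and $\beta$. The conclusion of Lemma 3 follows from Lemma 1 and concavity. The conclusion of Lemma 5 follows directly from Lemma 4. The rest of the proof is unchanged. ■

## V. Lower Bounds

We return to uniform sampling. Each example below makes one of $\alpha,\beta,\xi$ dominate the other two. The first is a coupon-collector construction, as in [17]. The last uses the fact that rescaled sparse entries create spurious singular values, an effect also discussed in [12].

**Theorem 3.** *Let $c,r\ge1024k$. For suitable $m$ and $n$, there are matrices with entries in $[-1,1]$ as follows.*

*(i) For each integer $1\le j\le c/k$, there is a matrix of rank $k$ with $\alpha^2=mn/c$ and $\beta^2,\xi^2\le\alpha^2kj/r$, such that:*

- *if $j=1$, then $\|X-\widetilde PX\|_F\ge\alpha\sqrt{k/8}$ with probability at least $1/2$;*
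- *if $\delta\le1/6$ and $j=\lfloor\log(k/(2\delta))\rfloor$, then $\|X-\widetilde PX\|_2\ge\alpha\sqrt j/2$ with probability greater than $\delta$.*

*(ii) The same holds with $(\alpha,c)$ and $(\beta,r)$ exchanged.*

*(iii) There is a matrix with $\alpha^2,\beta^2\le128k\xi^2/\min\{c,r\}$ such that, with probability at least $1/2$,*

$$\|X-\widetilde PX\|_F\ge\|X-X_k\|_F+\sqrt k\,\xi/1100 .$$

*Proof:* Conditioning a uniform sample to miss one set can only decrease its chance of missing a disjoint set. Such events are therefore nonpositively correlated, and so are their complements. The same holds for intersections of independent row and column events of this kind. Each count $M$ below thus satisfies $\operatorname{Var}M\le\mathbb EM$.

(i) Let $m\ge r$ be a power of two, and let $n$ be a multiple of $4c$. Take $k$ orthogonal vectors in $\{\pm1\}^m$. Repeat each one as a column $g=jn/(4c)$ times, and set all other columns to zero. The values of $\alpha,\beta,\xi$ are as stated, and the $k$ nonzero singular values equal $\alpha\sqrt j/2$.

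Let $M$ count the groups of repeated columns that $J$ misses. Then $\operatorname{rank}\widetilde P\le\operatorname{rank}W\le k-M$. So the Frobenius error is at least $\alpha\sqrt{jM}/2$, and the spectral error is at least $\alpha\sqrt j/2$ when $M\ge1$.

For $j=1$ we have $\mathbb E(k-M)\le k/4$. By Markov's inequality, $M\ge k/2$ with probability at least $1/2$.

In general, a group is missed with probability at least $(1-2g/n)^c\ge e^{-j}$. For the second choice of $j$ this gives $\mathbb EM\ge2\delta$, and

$$\Pr(M\ge1)\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge\frac{\mathbb EM}{1+\mathbb EM}>\delta .$$

(ii) Transpose the construction. The bound $\operatorname{rank}W\le k-M$ still holds.

(iii) Let $N=\lfloor rc/(128k)\rfloor$, so that $N\ge rc/(256k)\ge\max\{c,r,4096k\}$. Take $m$ and $n$ to be multiples of $2kN$. Let $X$ be block diagonal, with:

- $k$ *large* blocks of size $\frac m{2k}\times\frac n{2k}$, with all entries equal to $t=k/(2\sqrt{rc})$;
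- $N$ *small* blocks of size $\frac m{2N}\times\frac n{2N}$, with all entries equal to $1$.

Then $\xi^2=mn/(rc)$ and $\alpha^2=\xi^2\max\{k/(8c),\,r/(2N)\}\le128k\xi^2/c$. The bound on $\beta$ is symmetric.

Each large block has singular value $\xi/4$. Each small block has squared singular value at most $64k\xi^2/N\le\xi^2/64$. Thus $\|X_k\|_F^2=k\xi^2/16$ and $\|X\|_F^2\le65k\xi^2$.

Let $M$ count the small blocks that receive both a sampled row and a sampled column. Then

$$\mathbb EM\ge N\cdot\frac r{4N}\cdot\frac c{4N}\ge8k .$$

By Chebyshev's inequality, $M\ge k$ with probability at least $1/2$. Each such block gives $W$ a singular value of at least $\xi$. On this event, $V$ is supported on blocks whose singular value in $W$ is at least $\xi$, and hence so is $\widetilde U$.

A large block with $r_i$ sampled rows and $c_i$ sampled columns has singular value $t\xi\sqrt{r_ic_i}$ in $W$. These values sum to at most $t\xi\sqrt{rc}=k\xi/2$, so at most $k/2$ large blocks qualify. Therefore

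$$\|\widetilde PX\|_F^2\le\frac k2\cdot\frac{\xi^2}{16}+k\cdot\frac{\xi^2}{64}=\|X_k\|_F^2-\frac{k\xi^2}{64}.$$

Equivalently, $\|X-\widetilde PX\|_F^2-T_X^2\ge k\xi^2/64$. Dividing by $\|X-\widetilde PX\|_F+T_X\le2\sqrt{65k}\,\xi$ proves the claim. ■

Letting $\min\{c,r\}/k$ grow shows that each term of Theorem 2(a) is necessary and has the right order. Parts (i) and (ii) show that the factor $\sqrt{k+\log(1/\delta)}$ on $\alpha$ and $\beta$ in Theorem 2(b) is optimal. Taking $c=r$ and $k$ of order $\sqrt c$ shows the same for the factor $\sqrt\ell$ on $\alpha$ and $\beta$ in Theorem 2(c). These lower bounds also apply to $\widetilde U_\theta\widetilde U_\theta^\top X$ for every $\theta$, since its columns lie in the range of $\widetilde P$.

## VI. Conclusions

We determined, up to an absolute constant, the worst-case excess Frobenius error of the generalized Nyström subspace under uniform sampling, in terms of the largest column norm, row norm and entry. We also showed that this subspace is exact for a small rank-$k$ perturbation of the data, which bounds its error in every unitarily invariant norm.

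The lower bounds concern this method and not all sampling algorithms. We have not determined whether the logarithmic factors in Theorem 2(d), or the factor $\sqrt\ell$ multiplying $\xi$ in $\tau$, can be reduced.

## References

[1] J.-M. Yun, S. Kim, and S. Choi, "Hashing with generalized Nyström approximation," in *Proc. ICDM*, 2012.

[2] Y. Gong and S. Lazebnik, "Iterative quantization: A procrustean approach to learning binary codes," in *Proc. CVPR*, 2011.

[3] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *Journal of the ACM*, vol. 51, 2004.

[4] P. Drineas, R. Kannan, and M. W. Mahoney, "Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix," *SIAM Journal on Computing*, vol. 36, 2006.

[5] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," in *Proc. SODA*, 2017.

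[6] A. Bakshi and D. P. Woodruff, "Sublinear time low-rank approximation of distance matrices," in *Proc. NeurIPS*, 2018.

[7] N. Chepurko, K. L. Clarkson, L. Horesh, H. Lin, and D. P. Woodruff, "Quantum-inspired algorithms from randomized numerical linear algebra," in *Proc. ICML*, 2022.

[8] L. Mackey, A. Talwalkar, and M. I. Jordan, "Distributed matrix completion and robust factorization," *Journal of Machine Learning Research*, vol. 16, 2015.

[9] J. Chiu and L. Demanet, "Sublinear randomized algorithms for skeleton decompositions," *SIAM Journal on Matrix Analysis and Applications*, vol. 34, 2013.

[10] P. Drineas and I. C. F. Ipsen, "Low-rank matrix approximations do not need a singular value gap," *SIAM Journal on Matrix Analysis and Applications*, vol. 40, 2019.

[11] W. Swartworth and D. P. Woodruff, "Tight sampling bounds for eigenvalue approximation," in *Proc. SODA*, 2025.

[12] R. Bhattacharjee, C. Musco, and D. Rutkowski, "Sublinear time eigenvector approximation via column sampling," arXiv:2608.00840, 2026.

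[13] N. Menand and E. Waingarten, "Locally approximating the top eigenvector of bounded entry matrices," arXiv:2607.08556, 2026.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[15] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.

[16] E. Giné, R. Latała, and J. Zinn, "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*. Birkhäuser, 2000.

[17] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *Journal of the ACM*, vol. 54, 2007. Equation numbers refer to arXiv:math/0503442.

[18] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Foundations of Computational Mathematics*, vol. 7, 2007.

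[19] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.
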